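# Exact reconstruction and separation with an inf-convolution BV model in dynamic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar, time-periodic tomography of a scene made of an arbitrary integrable static background and a moving piecewise constant foreground with smooth, non-crossing edges. The regularizer is the infimal convolution of the Euclidean space-time total variation and the temporal total variation. No motion model is used. Assume that lines meet the edges at most $D$ times, with multiplicity, that no curved arc has an affine mirror symmetry, and that every point lies on an edge less than half of the time. These conditions hold generically, for some finite $D$. We prove that $12D$ simultaneous views recover both components exactly, up to a constant, provided that the views form a suitable narrow bundle, the bundle turns at a suitable high speed, and the weights are large. The thresholds depend on the edges and are not explicit, but they do not depend on the background. Examples show that fewer than $D$ views can fail at every speed, that the fraction one half cannot be increased, and that the result fails without the time derivative in the first component, or without the second component.

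**Key words.** inf-convolution, total variation, dynamic tomography, exact reconstruction, ridge functions

**AMS subject classifications.** 44A12, 49N45, 65J22, 94A08

## 1. Introduction

Inf-convolution models for image sequences have two purposes. They should compensate for data that are missing at each instant, and they should separate what moves from what does not. We prove that one such model can do both exactly.

Let $\Omega\subset\mathbb R^2$ be the open disc of radius $R$ centred at $0$. Set $\mathbb T=\mathbb R/T\mathbb Z$ and $Q=\mathbb T\times\Omega$. We minimize, over $v,w\in L^1(Q)$,

$$\mathcal J_g(v,w)=TV(v)+\kappa\,\Psi(w)+\gamma\,\|A(v+w)-g\|_1, \tag{1.1}$$

where

- $TV(v)=|Dv|(Q)$ is the Euclidean total variation in space and time;
- $\Psi(w)=|\partial_tw|(Q)$ is the total variation in time;
- $A$ describes a scanner with a finite set $\Theta$ of views that makes $N\ge1$ turns. With $e_\theta=(\cos\theta,\sin\theta)$ and $\omega=2\pi N/T$,
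$$Au(t,\theta,s)=\int_{x\cdot e_{\omega t+\theta}=s}u(t,x)\,d\mathcal H^1(x),\qquad\theta\in\Theta ;$$
- $\|\cdot\|_1$ is the norm of $L^1(\mathbb T\times\Theta\times(-R,R))$.

This is the decoupled form of the problem with regularizer $TV\#\kappa\Psi$. Infimal convolution was brought to imaging by Chambolle and Lions [6], and to videos by Holler and Kunisch [10]. Bergounioux and Papoutsellis [2] studied well-posedness and optimality conditions for such models, with dynamic tomography in mind. Our $\Psi$ is their limit functional $F_{(0,1)}$, and our data term is their case $q=1$. In place of $TV$ they use a weighted sum of $\Psi$ and the spatial variation $\Phi(v)=|D_xv|(Q)$. We keep the Euclidean form of [10], for a reason given in Remark 5.1. Constant positive weights in that form can be removed by rescaling.

Earlier guarantees for dynamic data concern other classes of scenes: band-limited objects [18], separable models [12], and point sources with constant velocities [1]. Moving shapes have been reconstructed numerically with motion models [3] and with low-rank plus sparse decompositions [8]. Exact decomposition of the latter kind is known for finite matrices and random measurements [19]. For static images, the theory of exact recovery by total variation starts with the discrete results of [5]. In the continuum, [11] treats axis-parallel edges, and [7] proves stability of shapes under an assumed source condition. We know of no earlier theorem in which a convex model exactly recovers freely deforming shapes and an unknown background from finitely many views per instant.

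Theorem 2.1 is such a result, for time-periodic piecewise constant foregrounds with smooth edges satisfying three generic conditions. It uses $12D$ views, where $D$ bounds the number of edge crossings on a line. For one body with positive curvature this is $24$ views, however thin the body is and however fast it moves. Those features only affect how narrow the bundle of views must be, how fast it must turn, and the weights. The background is arbitrary, so no frame is determined by its own data.

The proof constructs a dual certificate in the sense of [4, 5]. At each instant the certificate must be a sum of $12D$ ridge functions. It must also have zero time integral and prescribed values on the edges. Away from the edges, only its average over a turn matters. Several tools are borrowed:

- the representation of polynomials by ridge functions [15];
- the dynamics obtained by following parallel chords of a curve [9, 13];
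- the gain of regularity under expanding maps [14];
- the appearance of flows as limits of compositions of maps close to the identity [17];
- for the counterexamples, switching components [16].

Section 2 states the main theorem and studies the regularizer. Section 3 solves an interpolation problem for ridge functions on moving edges. Section 4 proves the main theorem by duality, and Section 5 gives the counterexamples.

## 2. Preliminaries

### 2.1. Admissible scenes and the main result

An *edge surface* is a nonempty compact embedded $C^\infty$ surface $\Sigma\subset Q$, without boundary and transversal to the time slices. Its slices $\Gamma_t$ are finite unions of disjoint smooth closed curves. A *foreground* is a function that is constant on each component of $Q\setminus\Sigma$. A *background* is any function of $L^1(Q)$ that does not depend on $t$.

A *flat piece* of $\Gamma_t$ is a component of the zero set of its curvature, so it is a point or a segment. Let $\ell$ be a line and $K$ a component of $\ell\cap\Gamma_t$. If $K$ is a transversal point, its *multiplicity* is $1$ and we put $f_K=0$. Otherwise its multiplicity is $2+f_K$. Here $f_K\le\infty$ is the least number such that some neighbourhood of $K$ meets at most $f_K$ flat pieces of $\Gamma_{t'}$, for every $t'$ near $t$. By Rolle's theorem, the multiplicity is at most the usual order of contact.

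**Definition 2.1.** *The crossing number $D$ of $\Sigma$ is the supremum, over $t$ and $\ell$, of the total multiplicity of $\ell\cap\Gamma_t$. The surface is admissible if*

- **(A1)** *$D<\infty$;*
- **(A2)** *no arc of any $\Gamma_t$ with nonvanishing curvature is mapped onto itself by an affine reflection;*
- **(A3)** *$|\{t:x\in\Gamma_t\}|<T/2$ for every $x\in\Omega$.*

For $k$ curves of positive curvature, $D\le2k$. Condition (A2) excludes ellipses, but it is generic.

**Lemma 1.** *The admissible surfaces contain a $C^\infty$-open and dense set of edge surfaces.*

*Proof.* At a point of $\Sigma$, write $\Gamma_t$ as a graph $s=\varphi(y)$ over its tangent. Consider three degeneracies:

1. $\varphi''=\varphi'''=\varphi^{(4)}=0$;
2. $\varphi''\neq0$ and, after the shear $(s,y)\mapsto(s,y+\lambda s)$ that cancels $\varphi'''$, we have $\varphi^{(5)}=\varphi^{(7)}=\varphi^{(9)}=0$;
3. the line $x=\mathrm{const}$ has contact of order at least four with $\Sigma$.

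Each is a semialgebraic condition on jets whose closure has codimension three. By Thom's transversality theorem, an open dense set of surfaces avoids these closures.

Avoiding the first makes all orders of contact with lines finite, which gives (A1) by Rolle's theorem and compactness. A symmetric arc has the second degeneracy at its fixed point, so (A2) holds. Avoiding the third makes the sets in (A3) finite. □

**Theorem 2.1.** *Let $\Sigma$ be admissible, with crossing number $D$. There are an integer $M$ and positive numbers $\kappa_0$, $\varepsilon_0$, $\delta_0(\varepsilon)$ with the following property. Let $0<\varepsilon<\varepsilon_0$ with $\varepsilon/\pi$ irrational, let $0<\delta<\delta_0(\varepsilon)$, and take the $12D$ views*

$$\Theta=\{a\varepsilon+b\delta:\ a=1,\dots,4D,\ \ b=-1,0,1\}. \tag{2.1}$$

*Then there are $N_0,\gamma_0,C$ such that the following holds whenever $N\ge N_0$ is a multiple of $M$, $\kappa\ge\kappa_0$ and $\gamma\ge\gamma_0$. Let $v^\dagger$ be any foreground, $w^\dagger$ any background, and $g^\dagger=A(v^\dagger+w^\dagger)$.*

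*(i) The minimizers of $\mathcal J_{g^\dagger}$ are exactly the pairs $(v^\dagger+c,\,w^\dagger-c)$, $c\in\mathbb R$.*

*(ii) Every pair with finite $\Delta:=\mathcal J_{g^\dagger}(v,w)-TV(v^\dagger)$ satisfies*

$$\Psi(w)+\|A(v+w)-g^\dagger\|_1\le\Delta,\qquad \min_c\|v-v^\dagger-c\|_{L^1}\le C\Big(\sqrt{\Delta\,TV(v^\dagger)}+\Delta\Big).$$

*(iii) Statements (i) and (ii) hold, with the same constants, for all edge surfaces $C^\infty$-close to $\Sigma$ and all sets of $12D$ angles close to $\Theta$.*

**Remark 2.1.** Part (ii) covers noisy data $g$. If $\mathcal J_g(v,w)\le\mathcal J_g(v^\dagger,w^\dagger)$, then $\Delta\le2\gamma\|g-g^\dagger\|_1$. If a spatial penalty $\mu\Phi(w)$ is added to (1.1), as in [2], this bound increases by $\mu\Phi(w^\dagger)$.

### 2.2. The regularizer near the foreground

From now on $\Sigma$ is admissible. We fix $M$ such that

$$\text{for every }(t,x),\text{ fewer than }M/2\text{ of the points }(t+iT/M,\,x),\ 1\le i\le M,\text{ lie on }\Sigma. \tag{2.2}$$

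Every large $M$ will do. Indeed, the closed set in (A3) lies in a finite union of open intervals of total length less than $T/2$. The same intervals work for nearby $x$, and $\overline\Omega$ is compact.

Write $Sf(t,\cdot)=\sum_{i=1}^Mf(t+iT/M,\cdot)$, and call $f$ *balanced* if $Sf=0$. Put $\rho(t,x)=\operatorname{dist}(x,\Gamma_t)$. By transversality, $\rho$ is comparable to the distance to $\Sigma$.

Let $\mathbf n$ be the unit normal of $\Sigma$ that points towards the larger value of $v^\dagger$, with either choice on components where there is no jump. There are finitely many such orientations, so we may fix one.

**Lemma 2.** *There is a balanced field $z\in C_c^\infty(Q;\mathbb R^3)$ with $z=\mathbf n$ on $\Sigma$ and $|z|\le1-c\rho^2$ for some $c>0$.*

*Proof.* Let $d$ be the signed distance near $\Sigma$, with $\nabla d=\mathbf n$ on $\Sigma$. For small $r$, (2.2) remains true with $\{|d|\le2r\}$ in place of $\Sigma$.

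Take $\chi\in C_c^\infty(-r,r)$ with $\chi(0)=1$ and $0\le\chi(d)\le1-d^2/r^2$, and put $z_1=\chi(d)\nabla d$. Take a smooth $0\le\psi\le1$ that vanishes on $\{|d|\le r\}$ and equals $1$ outside $\{|d|<2r\}$. Set

$$z=z_1-\psi\,\frac{Sz_1}{S\psi}.$$

Then $Sz=0$. The two terms have disjoint supports, and the second has norm at most $(M-1)/(M+1)$. □

The function $\eta_0=-\operatorname{div}z$ is smooth and balanced. Define

$$\mathcal E(v)=TV(v)-\int_Q\eta_0v\ \ge0,\qquad\text{so that }\mathcal E(v^\dagger)=0 .$$

Fix a smooth field $Y=\partial_t+V\cdot\nabla_x$ tangent to $\Sigma$, with $V$ compactly supported in $Q$. In each component of $Q\setminus\Sigma$ fix a ball away from $\Sigma$. Let $v^\flat$ be the foreground whose values are the means of $v$ over these balls.

**Lemma 3.** *For $v\in C^\infty(\overline Q)$ and $h=v-v^\flat$, with derivatives taken in $Q\setminus\Sigma$,*

$$\int_Q\rho\,(|h|+|Yh|)\le C\,\mathcal E(v),\qquad \|h\|_{L^1}\le C\sqrt{\mathcal E(v)\,TV(v)} .$$

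*The second inequality also holds for $v\in BV(Q)$.*

*Proof.* We have $\mathcal E(v)=\int(|\nabla v|-z\cdot\nabla v)\ge c\int\rho^2|\nabla v|$. Since $z\cdot Y=O(\rho)$, we also have $|z\pm c'\rho Y|\le1$ for a small $c'>0$. Hence $\mathcal E(v)\ge c'\int\rho|Yv|$.

On a normal segment issued from $\Sigma$, for $k=0,1$,

$$\int_0^r\tau^k|h(\tau)|\,d\tau\le C|h(r)|+\int_0^r\tau^{k+1}|h'(\tau)|\,d\tau .$$

Combine this with the Poincaré and trace inequalities outside a thin collar of $\Sigma$. We obtain $\int\rho^k|h|\le C\int\rho^{k+1}|\nabla v|$. The case $k=1$ completes the first inequality. The case $k=0$ and the Cauchy–Schwarz inequality give the second, which extends to $BV(Q)$ by strict approximation. □

## 3. Ridge functions on moving edges

We treat the angular position $\alpha\in\mathbb S=\mathbb R/2\pi\mathbb Z$ of the scanner as an independent variable. Let $\mathcal C=C(\mathbb T\times\mathbb S;C^2(\overline\Omega))$, with norm $\|\cdot\|$. Let $\mathcal V(\Theta)\subset\mathcal C$ be the space of functions

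$$\eta(t,\alpha,x)=\sum_{\theta\in\Theta}p_\theta(t,\alpha,x\cdot e_{\alpha+\theta})$$

whose *profiles* $p_\theta\in C(\mathbb T\times\mathbb S;C^2[-R,R])$ are balanced. An equality "on $\Sigma$" is meant for all $\alpha$.

**Theorem 3.1.** *Let $n=4D-1$ and $\Theta_0=\{a\varepsilon+b\delta:\ 1\le a\le n,\ b=-1,0,1\}$. There are $\varepsilon_0>0$ and $\delta_0(\varepsilon)>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $0<\delta<\delta_0(\varepsilon)$, the following holds with some $C$. For every $f\in\mathcal C$ there is $\xi\in\mathcal V(\Theta_0)$ with $\xi=f$ on $\Sigma$ and with profiles of norm at most $C\|f\|$. The same $C$ works for all surfaces and angles close to $\Sigma$ and $\Theta_0$.*

### 3.1. A functional equation

**Lemma 4.** *There are finitely many increasing affine maps $L_k$ and numbers $\tau_0,C>0$ with the following property. Suppose $\|W_k-L_k\|_{C^2[-1,1]}\le\tau_0$. Then every $f\in C^2(\mathbb R)$ supported in $[-1,1]$ can be written*

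$$f=\sum_k(\psi_k-\psi_k\circ W_k),\qquad\|\psi_k\|_{C^2}\le C\|f\|_{C^2}.$$

*Here $\psi_k$ is supported in $W_k([-\frac12,\frac12])$, and $\psi_k\circ W_k$ is extended by zero.*

*Proof.* Let $E$ be the Banach space of such functions $f$. Take $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k/4)=1$. Then $\int\chi=\frac14$, so $\Pi f=4(\int f)\chi$ is a projection of $E$.

For small $\lambda>0$ and $|k|\le4/\lambda+1$, set

$$L_k(\xi)=\lambda(\xi+k/4),\qquad\psi_k[f]=f\cdot(\chi\circ L_k^{-1}),\qquad\mathcal Lf=\sum_k\psi_k[f]\circ W_k .$$

We have $\sum_k\psi_k[f]=f$. The supports are as required if $\tau_0\le\lambda/4$.

Let $\mathcal L_0$ be the operator obtained for $W_k=L_k$. Then $\mathcal L_0f=\chi F$, where $F(\xi)=\sum_{k\in\mathbb Z}f(\lambda\xi+\lambda k/4)$. The function $F$ has period $\frac14$ and mean $4\lambda^{-1}\int f$, and $|F''|\le C\lambda\|f\|_{C^2}$. Therefore $\|\mathcal L_0-\lambda^{-1}\Pi\|\le C\lambda$.

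In both $(\mathcal Lf)''$ and $(\mathcal L_0f)''$, the terms containing $f''$ add up to at most $C\lambda\|f\|_{C^2}$, since there are $O(1/\lambda)$ of them and each carries a factor $O(\lambda^2)$. The other terms involve only $f$ and $f'$, and they differ by at most $C_\lambda\tau_0\|f\|_{C^2}$. Hence

$$\|\mathcal L-\lambda^{-1}\Pi\|\le C\lambda+C_\lambda\tau_0 .$$

The inverse of $I-\lambda^{-1}\Pi$ is $I-(1-\lambda)^{-1}\Pi$, which stays bounded as $\lambda\to0$. Choose first $\lambda$ and then $\tau_0$ small. Then $I-\mathcal L$ has a uniformly bounded inverse, and we take $\psi_k=\psi_k[(I-\mathcal L)^{-1}f]$. □

### 3.2. Singular points

A *configuration* consists of $3n$ angles and $M$ sets $\Gamma_1,\dots,\Gamma_M\subset\Omega$, each a finite union of disjoint smooth closed curves. A datum $(f_i)\in\prod_iC^2(\Gamma_i)$ is *solved* by profiles $p_{i,\theta}\in C^2[-R,R]$ if

$$\sum_\theta p_{i,\theta}(x\cdot e_\theta)=f_i\ \text{ on }\Gamma_i\ \text{ for all }i,\qquad\sum_ip_{i,\theta}=0\ \text{ for all }\theta. \tag{3.1}$$

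Call $P\in\Gamma_i$ *regular* if there are a neighbourhood $U$ of $P$ and a constant $C$ with the following property. For all nearby configurations, every datum with $f_i$ supported in $U$ and the other components zero is solved by profiles of norm at most $C\|f_i\|_{C^2}$. The remaining points of $\Gamma_i$ are *singular*. They form a compact set $Z_i$.

Suppose that each component $f_i$ is supported in a fixed compact set disjoint from $Z_i$. By a partition of unity, such data are solved with a uniform bound for all nearby configurations. We call them *negligible*.

**Lemma 5.** *Let $\ell$ be a line normal to one of the $e_\theta$, and suppose that $\ell$ misses some $Z_k$. Then $\ell\cap Z_i$ is not a single point at which $\ell$ is transversal to $\Gamma_i$.*

*Proof.* Suppose it is such a point $P$. Then $x\cdot e_\theta$ is a coordinate on $\Gamma_i$ near $P$. So any $f_i$ supported close to $P$ equals $p(x\cdot e_\theta)$ on an arc around $P$, with $p$ supported in a short interval.

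Take $p_{i,\theta}=p$, $p_{k,\theta}=-p$, and all other profiles zero. The error in (3.1) is supported in a thin strip around $\ell$, and its $i$-th component vanishes near $P$. It is therefore negligible. The construction is uniform for nearby configurations, so $P$ is regular, a contradiction. □

We use coordinates $(s,y)$ in the plane. Suppose that $(s_1,y_1)$ minimizes $s+\sigma_1y$ on a compact set, and that $(s_2,y_2)$ minimizes $s+\sigma_2y$ on the same set, with $\sigma_1<\sigma_2$. Let $y_*$ be the ordinate of the point where the two supporting lines cross. Subtracting the equations of the lines gives

$$y_2\le y_*\le y_1. \tag{3.2}$$

The intersection of a line with a subset of $\Gamma_i$ is called *simple* in two cases: it consists of one or two transversal points, or it consists of a single point of tangency with nonzero curvature.

**Proposition 3.1.** *Consider configurations, indexed by $j$, whose curves $\Gamma_i^j$ converge smoothly to curves $\Gamma_i$ satisfying (A2). Suppose that their angles include $\theta_j$ and $\theta_j\pm\delta_j$, where $\theta_j\to\theta$ and $0<\delta_j\to0$. Suppose that their singular sets $Z_i^j$ converge in the Hausdorff sense to sets $Z_i$, possibly empty. For $Z_i\neq\emptyset$, let*

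$$\ell=\{x:\ x\cdot e_\theta=\min_{P\in Z_i}P\cdot e_\theta\}.$$

*If $\ell\cap Z_i$ is simple, then $\ell$ meets every $Z_k$.*

*Proof.* Suppose that $\ell\cap Z_k=\emptyset$. After rigid motions we may assume $\theta_j=0$ and $\ell=\{s=0\}$. Put $\sigma=\sigma_j=\tan\delta_j$. The lines $s+b\sigma y=\mathrm{const}$, $b=-1,0,1$, are among those measured. Below, $j$ is large.

*Step 1: transversal contact.* Suppose that $\ell\cap Z_i$ consists of one or two transversal points. The supporting lines of $Z_i^j$ for $b=0$ and $b=1$ miss $Z_k^j$. They meet $Z_i^j$ only near these points, transversally, and at most once near each. By Lemma 5 there are two points, and both lines meet $Z_i^j$ near both. This contradicts (3.2).

*Step 2: a tangent contact spreads along the curve.* Now let $\ell\cap Z_i$ be a point of tangency, which we take as the origin. In an open rectangle $U$ around it, $\Gamma_i^j$ is a graph $s=\varphi_j(y)$, with $\varphi_j\to\varphi$ and $\varphi''\ne0$. Choose a closed strip $B$ around $\ell$ such that

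$$Z_i^j\cap B\subset U,\qquad Z_k^j\cap B=\emptyset .$$

The divided difference $(\varphi_j(y)-\varphi_j(y'))/(y-y')$ is smooth. Near the origin, both of its partial derivatives are close to $\varphi''(0)/2$. Setting it equal to $-b\sigma$ therefore defines a smooth involution $y'=\iota_j(y,b\sigma)$. Its derivative in the second variable is bounded, and bounded away from zero.

Suppose that the point of the arc with small ordinate $y$ belongs to $Z_i^j$. Then so does the point with ordinate $\iota_j(y,b\sigma)$. This is trivial if the line is tangent, and otherwise it follows from Lemma 5.

The two maps $y\mapsto\iota_j(\iota_j(y,0),\pm\sigma)$ move points in opposite directions, by distances comparable to $\sigma$. Iterate them from a point of $Z_i^j$ that tends to the origin. We find that

$$Z_i\text{ contains an arc of }\Gamma_i\text{ around the origin.} \tag{3.3}$$

*Step 3: differences that can be solved.* The arc in (3.3) consists of two graphs $y=y_\pm(s)$, $s\ge0$. Put $l=y_+-y_-$ and $\mu=(y_++y_-)/2$. If $\mu$ were affine near $0$, the reflection $(s,y)\mapsto(s,2\mu(s)-y)$ would contradict (A2). So there is an arbitrarily small $s_*>0$ with $\mu''(s_*)\ne0$. Fix a small open interval $J$ around $s_*$.

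On $\Gamma_i^j$, omitting the index $j$, define $\Lambda_{\pm\sigma}$ near $\overline J$ by

$$s\pm\sigma y_+(s)=\Lambda_{\pm\sigma}(s)\pm\sigma y_-(\Lambda_{\pm\sigma}(s)).$$

For $\psi\in C_c^2(J)$, define $p$ by $p(s\pm\sigma y_-(s))=\psi(s)$. The ridge sum $\psi(s)-p(s\pm\sigma y)$ vanishes on the lower graph. On the upper graph it equals $\psi-\psi\circ\Lambda_{\pm\sigma}$.

Assign this sum to the index $i$ and its opposite to the index $k$. All its other traces are supported in $B\setminus U$ for the index $i$, and in $B$ for the index $k$. They are negligible. Thus the datum $\psi-\psi\circ\Lambda_{\pm\sigma}$, placed on the upper graph, can be solved.

A *word* is a composition $W$ of the maps $\Lambda_{\pm\sigma}$ and their inverses, considered on a compact interval $I$ whose successive images stay in $J$. By telescoping, $\psi-\psi\circ W$ can be solved for every $\psi\in C^2$ supported in $W(I)$. For fixed $j$ and $W$, the bound is uniform over nearby configurations.

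*Step 4: words approximate affine maps.* Taylor expansion gives, with all derivatives in $s$ and uniformly in $j$,

$$\Lambda_\sigma(s)=s+\sigma l-\sigma^2l\,y_-'+O(\sigma^3),\qquad\Lambda_\sigma\circ\Lambda_{-\sigma}(s)=s-2\sigma^2l\mu'+O(\sigma^3).$$

By the convergence of Euler's scheme, powers of these two maps approximate the flows of $l\partial_s$ and $l\mu'\partial_s$ as $j\to\infty$. The approximation holds in $C^2$, for times of either sign, as long as the trajectories stay in $J$. By the Lie product formula, words also approximate the flow of any linear combination of the two fields.

In the coordinate $\xi=(s-s_*)/r$, as $r\to0$, we have the smooth local convergence

$$\frac{r\,l}{l(s_*)}\,\partial_s\to\partial_\xi,\qquad\frac{l\,(\mu'-\mu'(s_*))}{l(s_*)\,\mu''(s_*)}\,\partial_s\to\xi\partial_\xi .$$

The flows of these limits generate all increasing affine maps. Hence we can fix $r$ so small that, for all large $j$, each affine map of Lemma 4 is within $\tau_0/2$ of a word in $C^2(\{|\xi|\le1\})$. For nearby configurations the same words are within $\tau_0$.

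By Lemma 4 and Step 3, all points of the upper graph with $|s-s_*|<r$ are regular for large $j$. Since $r$ does not depend on $j$, this contradicts (3.3). □

### 3.3. Proof of Theorem 3.1

Let $c(t,\alpha)$ be the configuration with curves $\Gamma_{t+iT/M}$ and angles $\alpha+\Theta_0$. We claim that none of these configurations has a singular point if $\varepsilon$, and then $\delta$, are small enough.

Suppose not. Then, for arbitrarily small $\varepsilon$, singular points occur along a sequence $\delta_j\to0$. A subsequence gives a pair $(t,\alpha)$ and limit sets $Z_i\subset\Gamma_{t+iT/M}$, not all empty. Proposition 3.1 applies to these sets for each $\theta=\alpha+a\varepsilon$, $1\le a\le n$.

Now let $\varepsilon\to0$ along a sequence for which $t$, $\alpha$ and the $Z_i$ converge. Rotate the coordinates so that $\alpha=0$.

*Step 1: most contacts are simple.* Fix $i$ with $Z_i\ne\emptyset$. Let $\ell_i(a)$ be the supporting line of Proposition 3.1 for $\theta=a\varepsilon$, and let $C_i(a)=\ell_i(a)\cap Z_i$. As $\varepsilon\to0$, these $n$ lines tend to one vertical line. Let $K_1,\dots,K_r$ be the components of its intersection with the limit curve. By Definition 2.1,

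$$r+\sum_Kf_K\le D .$$

Surround these components by small rectangles with disjoint ranges of $y$. For small $\varepsilon$, the rectangles contain all the sets $C_i(a)$. Call $a\in\{1,\dots,n-1\}$ *good for $i$* if $C_i(a)$ and $C_i(a+1)$ are simple and lie in the same rectangle.

Consider a horizontal line between two consecutive rectangles. If $C_i(a)\cup C_i(a+1)$ has points on both sides, then by (3.2) every $C_i(a')$ with $a'\ge a+2$ lies below it. Hence $C_i(a)\cup C_i(a+1)$ fails to lie in one rectangle for at most $2(r-1)$ values of $a$.

A set $C_i(a)$ contained in the rectangle of a transversal point is simple. In the rectangle of a tangent component $K$, the curve is a graph $s=\varphi(y)$. Suppose that $C_i(a)$ lies there and is not simple. Let $I_a$ be the smallest interval containing its ordinates. By Rolle's theorem there are $y_1\le y_2$ in $I_a$ such that

$$\varphi'(y_1)=\varphi'(y_2)=-\tan(a\varepsilon),\qquad\text{and either }y_1<y_2\text{ or }\varphi''(y_1)=0 .$$

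If $\varphi'$ is constant on $[y_1,y_2]$, we obtain a flat piece of slope $-\tan(a\varepsilon)$ that meets $I_a$. Otherwise, an extremum of $\varphi'$ gives a flat piece lying over the interior of $I_a$. By (3.2), no other $I_{a'}$ meets the interior of $I_a$. So different indices $a$ give different flat pieces, and there are at most $f_K$ such indices.

Consequently at most $2(r-1)+2\sum_Kf_K\le2D-2$ indices are not good for $i$. Since $n-1=4D-2$, more than half of the indices are good for $i$.

*Step 2: a point on too many edges.* By Proposition 3.1, a line $\ell_i(a)$ with simple contact meets every $Z_k$. Hence all the $Z_k$ are nonempty, and such a line is the rightmost of the parallel lines $\ell_1(a),\dots,\ell_M(a)$.

By Step 1, some $a$ is good for more than $M/2$ indices $i$. Passing to a subsequence, we may assume that $a$ and these indices do not depend on $\varepsilon$. For all these $i$, the lines $\ell_i(a)$ coincide, and so do the lines $\ell_i(a+1)$. Let $P_\varepsilon$ be the crossing point of the two lines.

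For each such $i$, (3.2) puts the ordinate of $P_\varepsilon$ between those of $C_i(a+1)$ and $C_i(a)$. Both sets approach the same component $K$, which is a point or a vertical segment. So every limit point of $P_\varepsilon$ belongs to $K$. That point lies on more than $M/2$ of the limit curves, contrary to (2.2). The claim is proved.

*Step 3: continuous balanced profiles.* By compactness of $\mathbb T\times\mathbb S$, problem (3.1) is now solvable with one bound $C$ for all $c(t,\alpha)$. The same bound holds after a small change of $\Sigma$ and $\Theta_0$.

Take the data $f_i=f(t+iT/M,\alpha,\cdot)$. Profiles that solve (3.1) at one value of $(t,\alpha)$ leave a small $C^2$ residual at nearby values. A partition of unity in $(t,\alpha)$ therefore gives continuous profiles that halve the supremum norm of the data. Repeat this on the residual and sum the geometric series, as in the Bartle–Graves theorem. We obtain continuous solutions $p_{i,\theta}(t,\alpha)$ of norm at most $C'\|f\|$.

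Finally, set

$$p_\theta(t,\alpha)=\frac1M\sum_ip_{i,\theta}(t-iT/M,\alpha).$$

The first equation of (3.1) gives the required values on $\Sigma$. The second shows that these profiles are balanced. □

## 4. Exact reconstruction via duality

Fix $\varepsilon$ and $\delta$ as in Theorem 3.1, with $\varepsilon/\pi$ irrational. The set (2.1) is $\Theta=\Theta_0\cup(\Theta_0+\varepsilon)$. For $\eta\in\mathcal C$, write

$$\overline\eta(t,x)=\frac1{2\pi}\int_{\mathbb S}\eta(t,\alpha,x)\,d\alpha,\qquad\eta^N(t,x)=\eta(t,\omega t,x).$$

From now on $N$ is a multiple of $M$. If $\eta\in\mathcal V(\Theta)$, then $\eta^N=A^*p$ with $\|p\|_\infty$ bounded independently of $N$. Since $\omega T/M\in2\pi\mathbb Z$ and $\eta$ is balanced,

$$\int_{\mathbb T}\eta^N(t,x)\,dt=0\qquad\text{for all }x. \tag{4.1}$$

Thus $\eta^N$ annihilates every background.

### 4.1. Averaging over a turn

The overlap between $\Theta_0$ and $\Theta_0+\varepsilon$ lets us prescribe the values on the edges while keeping control of the average.

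**Lemma 6.** *Let $f\in C^\infty(\overline Q)$ be balanced, and let $\beta>0$. There is $\eta\in\mathcal V(\Theta)$ with $\eta=f$ on $\Sigma$ and $\|\overline\eta-f\|\le\beta$.*

*Proof.* Approximate $f$ in $\mathcal C$ by a polynomial $P$ in $x$ whose coefficients are continuous in $t$. Replacing $P$ by $P-SP/M$, we may assume that $P$ is balanced.

The Fourier coefficients in $\alpha$ of $(x\cdot e_{\alpha+\varepsilon})^k$ span the homogeneous polynomials of degree $k$. Hence $P=\overline q$ for some $q\in\mathcal V(\{\varepsilon\})$ that is a trigonometric polynomial in $\alpha$. Since $e^{ik\varepsilon}\ne1$ for $k\ne0$, there is $G\in\mathcal C$ with

$$q(t,\alpha,x)-P(t,x)=G(t,\alpha+\varepsilon,x)-G(t,\alpha,x).$$

Theorem 3.1 gives $\xi,\xi'\in\mathcal V(\Theta_0)$ with $\xi=G$ and $\xi'=f-P$ on $\Sigma$, and $\|\xi'\|\le C\|f-P\|$. Define

$$\eta(t,\alpha,x)=(q+\xi+\xi')(t,\alpha,x)-\xi(t,\alpha+\varepsilon,x).$$

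The last term belongs to $\mathcal V(\Theta_0+\varepsilon)$, so $\eta\in\mathcal V(\Theta)$. On $\Sigma$ we have $\eta=f$. The two terms containing $\xi$ have the same average, so $\overline\eta=P+\overline{\xi'}$. This is within $\beta$ of $f$ if $P$ is close enough to $f$. □

For a bounded function $e$ on $Q$, let $\|e\|_*$ be the least constant such that

$$\Big|\int_Qeh\Big|\le\|e\|_*\int_Q\rho\,(|h|+|Yh|)$$

for every $h$ that is the difference of a function of $C^\infty(\overline Q)$ and a foreground.

We use the following averaging fact. If $F(\tau,\alpha)$ is continuous with values in a Banach space, then

$$\int_0^{\tau_1}F(\tau,\alpha+\omega\tau)\,d\tau\to\int_0^{\tau_1}\overline F(\tau)\,d\tau\qquad(\omega\to\infty).$$

The convergence is uniform in $\alpha$, in bounded $\tau_1$, and in compact parameters. To see this, cut the interval into periods. In particular $\eta^N$ converges weakly to $\overline\eta$.

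**Lemma 7.** *If $e\in\mathcal C$ vanishes on $\Sigma$, then $\|e^N\|_*\le\|e\|$ and $\limsup_N\|e^N\|_*\le\|\overline e\|$.*

*Proof.* The first bound follows from $|e|\le\|e\|\rho$. For the second we may therefore assume $\overline e=0$.

Let $\mathcal F_\tau$ be the flow of $Y$. It shifts time by $\tau$, preserves each component of $Q\setminus\Sigma$, and changes $\rho$ by a bounded factor for $|\tau|\le1$. For $0<r\le1$, put $h_r=r^{-1}\int_0^rh\circ\mathcal F_{-\tau}\,d\tau$. Then

$$\Big|\int_Qe^N(h-h_r)\Big|\le Cr\|e\|\int_Q\rho|Yh| .$$

A change of variables gives $\int e^Nh_r=\int E_Nh$, where

$$E_N=\frac1r\int_0^r(e^N\circ\mathcal F_\tau)\det D\mathcal F_\tau\,d\tau .$$

By the averaging fact, $E_N\to0$ in $C(\mathbb T;C^1(\overline\Omega))$. Since $E_N$ vanishes on $\Sigma$, we get $|E_N|\le o(1)\rho$. Hence $\limsup_N\|e^N\|_*\le Cr\|e\|$, and we let $r\to0$. □

### 4.2. The dual certificate

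Let $\mathbf m(f)=(\int_Uf)_U$, where $U$ runs over the components of $Q\setminus\Sigma$. Let $H$ be the space of such vectors whose entries add up to zero.

The map $\mathbf m$ sends the balanced functions of $C_c^\infty(Q\setminus\Sigma)$ onto $H$. Indeed, suppose that a foreground annihilates all these functions. Testing with $\zeta(t,x)-\zeta(t-T/M,x)$ shows that it has period $T/M$. Its jump set then has the same period, and is empty by (2.2). So the foreground is constant.

By Lemma 6 we can therefore fix $\eta_1,\dots,\eta_L\in\mathcal V(\Theta)$, vanishing on $\Sigma$, such that the vectors $\mathbf m(\overline\eta_l)$ form a basis of $H$. By (4.1) and averaging,

$$\mathbf m(\eta_l^N)\in H,\qquad\mathbf m(\eta_l^N)\to\mathbf m(\overline\eta_l). \tag{4.2}$$

**Proposition 4.1.** *For every large multiple $N$ of $M$ there is $\eta_*=A^*p$, with $\|p\|_\infty$ bounded independently of $N$, such that*

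$$\int_{\mathbb T}\eta_*\,dt=0,\qquad\sup_{0\le t\le T,\ x}\Big|\int_0^t\eta_*(\tau,x)\,d\tau\Big|\le T\|\eta_0\|_\infty+1, \tag{4.3}$$

$$\Big|\int_Q(\eta_*-\eta_0)\,v\Big|\le\tfrac12\mathcal E(v)\qquad\text{for all }v\in BV(Q). \tag{4.4}$$

*Proof.* Apply Lemma 6 to $f=\eta_0$, and put $e=\eta-\eta_0$. Then $\mathbf m(e^N)\in H$ and $\mathbf m(e^N)\to\mathbf m(\overline e)$. By (4.2), for large $N$ there are numbers $a_l$ with

$$\mathbf m(e^N)=\sum_{l=1}^La_l\,\mathbf m(\eta_l^N),\qquad\limsup_N|a_l|\le C\beta .$$

Here and below, $C$ does not depend on $\beta$. Set $\eta_*=\eta^N-\sum_la_l\eta_l^N$. It has zero time integral, and $\mathbf m(\eta_*-\eta_0)=0$. Lemma 7 and averaging give

$$\limsup_N\|\eta_*-\eta_0\|_*\le C\beta,\qquad\limsup_N\ \sup_{t,x}\Big|\int_0^t(\eta_*-\eta_0)\,d\tau\Big|\le C\beta. \tag{4.5}$$

For smooth $v$ and large $N$, Lemma 3 now yields

$$\Big|\int(\eta_*-\eta_0)v\Big|=\Big|\int(\eta_*-\eta_0)(v-v^\flat)\Big|\le C\beta\,\mathcal E(v).$$

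Choose $\beta$ small, and extend the inequality to $BV(Q)$ by strict approximation. □

### 4.3. Proof of Theorem 2.1

Take $\kappa_0=T\|\eta_0\|_\infty+2$ and $\gamma_0\ge1+\sup_N\|p\|_\infty$. Inequality (4.4), applied to $v^\dagger$, gives $\int\eta_*v^\dagger=TV(v^\dagger)$. Also $\int\eta_*w^\dagger=0$.

Let $(v,w)$ have finite energy, and put $r=A(v+w)-g^\dagger$. By (4.4), by (4.3) with an integration by parts in time, and by the bound on $p$,

$$TV(v)\ge\int\eta_*v+\tfrac12\mathcal E(v),\qquad\kappa\Psi(w)\ge\int\eta_*w+\Psi(w),\qquad\gamma\|r\|_1\ge-\langle p,r\rangle+\|r\|_1 .$$

We have $\langle p,r\rangle=\int\eta_*(v+w)-TV(v^\dagger)$. Adding the three inequalities gives

$$\Delta\ge\tfrac12\mathcal E(v)+\Psi(w)+\|r\|_1. \tag{4.6}$$

*Proof of (ii).* The first estimate is contained in (4.6). Since $TV(v)\le TV(v^\dagger)+\Delta$, Lemma 3 gives

$$\|v-v^\flat\|_{L^1}\le C\Delta',\qquad\text{where }\Delta'=\sqrt{\Delta\,TV(v^\dagger)}+\Delta .$$

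Write $\eta_l^N=A^*p_l$. By (4.1) and (4.6),

$$\Big|\int\eta_l^N(v-v^\dagger)\Big|=\Big|\langle p_l,r\rangle-\int\eta_l^Nw\Big|\le C\Delta .$$

Hence $|\int\eta_l^N(v^\flat-v^\dagger)|\le C\Delta'$ for $1\le l\le L$. By (4.2), the foreground $v^\flat-v^\dagger$ is within $C\Delta'$ of a constant. This proves (ii).

*Proof of (i).* By (4.6), the minimizers are the pairs with $\Delta=0$, and these include $(v^\dagger+c,w^\dagger-c)$.

Conversely, let $\Delta=0$. By (ii), $v=v^\dagger+c$, the function $w$ is static, and $A(w-w^\dagger+c)=0$. The scanner makes a full turn, so the Radon transform of $w-w^\dagger+c$ vanishes for almost every angle. The Fourier slice theorem gives $w=w^\dagger-c$.

*Proof of (iii).* It suffices to treat sequences $\Sigma_j\to\Sigma$, $\Theta_j\to\Theta$, $N_j\to\infty$, and to obtain, for large $j$, constants that do not depend on the sequence.

Choose diffeomorphisms $\Xi_j\to\mathrm{id}$ of $\overline Q$ that preserve time and send $\Sigma$ to $\Sigma_j$. The construction in Lemma 2 gives fields $z_j\to z$, with the same $M$. If $\rho$, $Y$ and $v^\flat$ are transported by $\Xi_j$, Lemma 3 holds with uniform constants.

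Let $\eta$ be the function used in Proposition 4.1. Keep its profiles and replace $\Theta$ by $\Theta_j$. This gives $\tilde\eta_j\in\mathcal V(\Theta_j)$ with $\tilde\eta_j\to\eta$ in $\mathcal C$. The function

$$-\operatorname{div}z_j-\tilde\eta_j-(\eta_0-\eta)\circ\Xi_j^{-1}$$

tends to $0$ in $\mathcal C$, and it equals $-\operatorname{div}z_j-\tilde\eta_j$ on $\Sigma_j$. By the uniform bound of Theorem 3.1, a correction whose profiles tend to $0$ makes $\tilde\eta_j=-\operatorname{div}z_j$ on $\Sigma_j$. Adjust $\eta_1,\dots,\eta_L$ in the same way, so that they vanish on $\Sigma_j$.

The pull-back $\big((\tilde\eta_j+\operatorname{div}z_j)\circ\Xi_j\big)\det D\Xi_j$ vanishes on $\Sigma$ and tends to $e$ in $\mathcal C$. The same holds for the adjusted $\eta_l$, with limits $\eta_l$. So (4.2) persists along the sequence and, by the first bound of Lemma 7, so does (4.5). The rest of the proof is unchanged. □

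## 5. Limits of exact reconstruction

**Theorem 5.1.** *The following failures occur for all values of $N\ge1$, $\kappa$ and $\gamma$.*

*(a) For every even $D\ge4$, there is a foreground with admissible edges of crossing number $D$ such that $(v^\dagger,w^\dagger)$ does not minimize $\mathcal J_{g^\dagger}$ for any $\Theta$ with fewer than $D$ views.*

*(b) Replace $TV$ by the frame-by-frame variation $\Phi$. For every $m\ge1$, there is a foreground with admissible edges and $D=4$ such that the true pair is not a minimizer for any $\Theta$ with $m$ views.*

*(c) Remove the component $w$, and let $w^\dagger(x)=|x-x_0|$ with $x_0\notin\overline\Omega$. For every foreground and every finite $\Theta$, the scene $v^\dagger+w^\dagger$ does not minimize $TV(u)+\gamma\|Au-g^\dagger\|_1$.*

*(d) Let $v^\dagger$ be the indicator of a smooth body that is at rest during an interval longer than $T/2$. Then the true pair does not minimize $\mathcal J_{g^\dagger}$ for any $\Theta$.*

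*Proof.* In each case we lower the regularizer without changing the data.

(a) Take an arc with curvature $c\exp(-1/\tau-1/(1-\tau)^2)$ at arclength $\tau\in(0,1)$, where $c$ is chosen so that it turns by $\pi$. It satisfies (A2). Indeed, a local affine symmetry would extend by analyticity until it exchanged the two ends, and their rates of flatness differ.

Join two such arcs by long parallel segments to obtain a smooth convex body. After an affine map, its segments are $\{|s|\le R/2\}\times\{0,h\}$ and it lies in $\{|s|<3R/4\}$. Take $h$ so small that $Dh\cot(\pi/4D)\le R/4$.

Stack $D/2$ copies at vertical spacing $2h$, and translate them vertically by $f(t)=h\sin(2\pi t/T)$. Let $v^\dagger$ be their indicator. Its edge surface is admissible and has crossing number $D$. It has straight edges $y=ih+f(t)$, $0\le i<D$, with alternating jumps.

Let $m=|\Theta|<D$. During a turn there is a time interval on which $f''\ne0$ and $|\tan(\omega t+\theta)|\le\cot(\pi/4D)$ for all $\theta\in\Theta$. Take a nonzero smooth $\zeta(t,s)\ge0$, supported in that interval and in $|s|<R/4$. For small $\tau$ of either sign, set

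$$b=1_{\{y<f\}}-1_{\{y<f+\tau\zeta\}} .$$

Let $\mathcal T_\theta$ be the translation by $h(-\tan(\omega t+\theta),1)$, which is parallel to the rays of the view $\theta$. Then

$$G=\prod_{\theta\in\Theta}(I-\mathcal T_\theta)\,b=\sum_{\Theta'\subset\Theta}G_{\Theta'},\qquad G_{\Theta'}=(-1)^{|\Theta'|}\prod_{\theta\in\Theta'}\mathcal T_\theta\,b,$$

satisfies $AG=0$.

Adding $G_{\Theta'}$ to $v^\dagger$ displaces the edge with index $|\Theta'|$ by a horizontal translate of $\tau\zeta$. For every $\Theta'$, the area of the edge surface changes by

$$-\tau\iint\frac{f''\,\zeta}{(1+f'^2)^{3/2}}\,ds\,dt+O(\tau^2).$$

This is negative for a suitable $\tau$. By convexity,

$$TV(v^\dagger+2^{-m}G)\le2^{-m}\sum_{\Theta'}TV(v^\dagger+G_{\Theta'})<TV(v^\dagger).$$

(b) Take a small body with positive curvature that satisfies (A2). Such bodies exist by the argument of Lemma 1. Compress it by a small factor $\tau$ perpendicularly to an axis. Place $m+1$ copies, with axes at angles $j\pi/(m+1)$, so that no line meets three of them. Let $v^\dagger$ be their indicator, translated sinusoidally in time. Its edges are admissible, with $D=4$.

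At each instant, one copy $B$ has its axis at an angle of at least $\pi/(2m+2)$ from all the rays. Let $\mathcal M_\theta$ average translations along the rays of the view $\theta$ over a fixed small length. The derivatives of $\mathcal M_\theta1_B$ along the ray and along the axis both have mass $O(\tau)$. So its spatial variation is $O(\tau)$, and further averaging does not increase it.

The function

$$v=v^\dagger-\prod_{\theta\in\Theta}(I-\mathcal M_\theta)1_B$$

has the same projections as $v^\dagger$. Its spatial variation is smaller by at least $\operatorname{Per}(B)-C_m\tau$. This is positive for small $\tau$, uniformly in the instant and in the views.

(c) Let $d_\theta(t)$ be the unit ray directions, and let $G=\prod_\theta(d_\theta\cdot\nabla_x)\,\zeta$ with $\zeta\in C_c^\infty(Q\setminus\Sigma)$. Then $AG=0$. The derivative of $TV$ at $v^\dagger+w^\dagger$ in the direction $G$ is $-\int G\,|x-x_0|^{-1}$.

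Suppose that this vanishes for all $\zeta$. Then, by analyticity, $\prod_\theta(d_\theta\cdot\nabla_x)|x-x_0|^{-1}$ vanishes on $\mathbb R^2\setminus\{x_0\}$. A function that decays at infinity and has a zero directional derivative is zero. Removing the derivatives one at a time gives $|x-x_0|^{-1}=0$, which is absurd.

(d) Suppose that the body equals $B$ during an interval $I$. The pair $(v^\dagger-1_B,\,w^\dagger+1_B)$ has the same sum, and its second component is static. Moreover

$$TV(v^\dagger-1_B)\le TV(v^\dagger)-(2|I|-T)\operatorname{Per}(B).\qquad\square$$

**Remark 5.1.** The sum $\Phi+\Psi$ is equivalent to $TV$, but it cannot replace $TV$ in (1.1). Suppose that an edge $y=f(t,s)$ with a unit jump turns back at some point, where $f_t=0$ and $f_{tt}<0$. Near that point, replace $f$ by

$$\tilde f=\min\big(f,\ \max_tf-\tau\zeta(s)\big),$$

where $\zeta\ge0$ is a bump function. Then $\Psi$ decreases by $2\tau\int\zeta$. The modification takes place on a set of measure $O(\tau^{1/2})$, where $|\tilde f-f|=O(\tau)$ and $|\partial_s(\tilde f-f)|=O(\tau^{1/2})$. After an integration by parts in $s$, $\Phi$ changes by $O(\tau^{3/2})$, and so does the data term. Hence the true pair is not a minimizer for any finite $\gamma$.

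## 6. Conclusion

For planar, time-periodic scenes with admissible edges, the model $TV\#\kappa\Psi$ recovers a moving piecewise constant foreground and an arbitrary static background exactly, up to a constant. This requires a suitable narrow bundle of views, a suitable high speed and large weights. The two parts of the regularizer have distinct roles:

- the time derivative in $TV$ reduces the number of simultaneous views to the order of the crossing number, and this order cannot be improved;
- the component $\Psi$ removes the influence of the background, as long as every point lies on an edge less than half of the time.

The constant $12$ has not been optimized. The thresholds on the width of the bundle and on its speed come from compactness arguments, and they would have to be made quantitative before the result could guide a practical design. Crossing edges, foreground intensities that vary in time, and three space dimensions are not covered.
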